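# On the Minimax Suboptimality of the EM Algorithm for Two-Component Mixed Linear Regression with Unknown Variance and Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the EM algorithm for symmetric two-component mixed linear regression when the noise variance and the mixing weight are both estimated. When both are known, EM attains the minimax error $(d/n)^{1/4}$, and about $d/\eta^4$ samples suffice at signal-to-noise ratio (SNR) $\eta\le1$. We show that this guarantee does not extend. If $d^2\ll n\ll d^2/\eta^4$, then from any bounded start with a fixed weight other than $1/2$, EM deletes a component and converges to ordinary least squares with probability tending to $1/2$. This happens even from the true regression vector and variance. We find the exact limiting probability of collapse for all $n\gtrsim d^2$ at vanishing SNR, and prove that EM otherwise attains the minimax rate. The worst-case error in this regime is therefore of order $(d^2/n)^{1/4}$, and the failure probability is not monotone in $n$. For $n\ll d^2$, least squares is a spurious local maximum with probability tending to $1/2$, however large the SNR. Estimating the weight also increases the number of iterations polynomially.

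## 1 Introduction

The expectation-maximization (EM) algorithm [5] is the default method for fitting a mixture model. In practice it updates the regression vectors, the noise variance and the weights. Its sharpest guarantees hold the last two fixed.

For symmetric two-component mixed linear regression with $n$ samples in $d$ dimensions, Kwon, Ho and Caramanis [10] analyzed EM with known variance and weights. At SNR $\eta\le1$, and up to logarithms, they obtained the minimax error $\min\{\eta^{-1}(d/n)^{1/2},(d/n)^{1/4}\}$ within $\min\{\eta^{-2},(n/d)^{1/2}\}$ iterations. They extended the low-SNR bound to unknown variance and left unknown weights open. Neither parameter makes the estimation problem harder (Section 2.3), so one might expect both guarantees to survive. We show that both fail, on the same data model.

**Our contributions:**

1. **A spurious maximum at arbitrarily high SNR.** Least squares is an attracting local maximum of the likelihood with probability tending to $1/2$ until $n$ reaches $d^2/\min\{\eta,1\}^4$. This threshold is sharp.
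2. **Loss of minimax optimality.** For $n\gtrsim d^2$ and vanishing SNR, we determine the limit of EM from almost every bounded start. Its worst-case error exceeds the minimax error by a factor $d^{1/4}$, up to logarithms.
3. **More data can hurt.** As $n$ grows, the probability of collapse rises from near $0$ to $1/2$ and then returns to $0$.
4. **Iteration lower bounds.** Even successful runs need order $\min\{n^{3/2}/d,\,n/\eta^2\}$ iterations. Knowing the variance removes the collapse, but order $n/(d\eta^2)$ iterations are still needed. An exactly balanced start can need about $\eta^{-4}$.

### 1.1 Prior Art

The non-asymptotic theory of EM for this model starts from [2], with global convergence in [11] and the minimax lower bound in [4]. For symmetric Gaussian mixtures, optimal rates are proved in [17] for equal weights and in [16] for known unequal weights. The latter leaves open how much separation joint estimation of the mean and weight requires.

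The closest dynamical results concern over-specified models, where the true parameter is zero. There, unbalanced weights make EM contract geometrically to zero [6]. Luo and Hashemi [14] prove this for population EM in mixed regression with updated weights and known variance. They also give finite-sample bounds for fixed weights and approximate dynamics at low SNR. Our Lemma 1 is an unknown-variance version of their population result. When there is a signal, the same contraction is harmful, and our theorems concern what happens after it.

Lines of critical points in mixture likelihoods are described in [8]. With known covariance, population EM escapes one-component fits of a mixture of two Gaussians [18]. The recent work [9] shows that sampling noise can turn a population saddle of a univariate Gaussian mixture into an empirical local maximum. Our failure is also decided by the sign of an empirical quantity. To our knowledge, the $d^2$ threshold and the resulting loss of minimax optimality are new.

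Two of our tools have familiar origins. We test the one-component fit with Lindsay's directional derivative [13]. Our almost conserved quantity is analogous to the balancedness invariant of gradient descent on products [7].

**Organization:** Section 2 states the results and discusses their tightness. Section 3 outlines the techniques, and Section 4 concludes. All proofs are in the appendices.

## 2 Lower bounds for the EM algorithm

### 2.1 Problem setup

We observe $n$ independent copies of $(X,Y)$, where
$$Y=\xi X^\top\theta^*+N,\qquad X\sim\mathcal N(0,I_d),\quad N\sim\mathcal N(0,1),$$
$\xi$ is a uniform sign, and $X,N,\xi$ are independent. The SNR is $\eta=\|\theta^*\|$, and $\mathrm{err}(\theta)=\min_\pm\|\theta\pm\theta^*\|$. We fit
$$\tfrac{1+\rho}2\,\mathcal N(x^\top\theta,\sigma^2)+\tfrac{1-\rho}2\,\mathcal N(-x^\top\theta,\sigma^2),\qquad \rho=\tanh\nu .$$
Write $\mathbb E_n$ for the sample average, $\hat\Sigma=\mathbb E_nXX^\top$ and $S=\mathbb E_nY^2$. With $u=YX^\top\theta/\sigma^2$, the EM update is
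$$\rho^+=\mathbb E_n\tanh(\nu+u),\quad \theta^+=\hat\Sigma^{-1}\mathbb E_n[YX\tanh(\nu+u)],\quad (\sigma^+)^2=S-\theta^{+\top}\hat\Sigma\theta^+. \tag{1}$$

The *least squares fit* has $\rho=1$, $\theta=\theta_{\rm LS}=\hat\Sigma^{-1}\mathbb E_n[YX]$, and $\sigma^2$ equal to the mean squared residual. We say that EM *collapses* if $(\rho_t,\theta_t)\to\pm(1,\theta_{\rm LS})$. Define
$$\omega=\frac{\eta^2}{1+\eta^2},\qquad \varepsilon=\sqrt{\frac dn},\qquad \gamma=\frac d{\sqrt n},\qquad \tau=\frac{\omega(1+2\omega)}{\gamma},\qquad \lambda(\rho)=\frac{1-\rho^2}{\rho^2}.$$
We let $n\to\infty$, with $d$ and $\eta$ depending on $n$. For a large universal constant $C_0$, we assume
$$\min\{d,\ n\omega^2/d\}\ge(\log n)^{C_0}. \tag{A}$$
The second condition is the middle-to-high SNR regime of [10], up to the power of the logarithm. Under (A), $\|\theta_{\rm LS}\|=o(\eta)$, so a collapse loses the entire signal.

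For independent standard normal variables $Z,Z'$ and $0\le\lambda<1/(2\omega)$, set
$$H(\lambda)=Z+\frac{\tau Z'^2}{(1-2\omega\lambda)^2}+\gamma\lambda,\qquad p(\lambda)=\mathbb P(H(\lambda)<0). \tag{2}$$

### 2.2 Main results

The first result concerns the likelihood and needs no upper bound on the SNR.

**Theorem 1.** *Assume (A). With probability $p(0)+o(1)$, the least squares fit is a strict local maximum of the likelihood over $\rho\in[-1,1]$, $\theta$ and $\sigma$, and EM converges to it from a neighborhood. With probability $1-p(0)+o(1)$, it is not a local maximum. Here $p(0)\to1/2$ if $n\ll d^2/\omega^2$, and $p(0)\to0$ if $n\gg d^2/\omega^2$.*

The second result shows that the basin of this maximum is large. At small SNR, the first few iterations behave as if there were no signal. They follow the recursion
$$\bar\rho^+=\mathbb E\tanh(\operatorname{artanh}\bar\rho+\bar\beta U),\quad r^+=\mathbb E[U\tanh(\operatorname{artanh}\bar\rho+\bar\beta U)],\quad \bar\beta^+=\frac{r^+}{1-(r^+)^2}, \tag{3}$$
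where $U$ is a product of two independent standard normals, $\bar\rho_0=|\rho_0|$ and $\bar\beta_0=\|\theta_0\|/\sigma_0^2$.

**Lemma 1.** *Fix $c>0$. Uniformly over $c\le\bar\rho_0\le1-c$ and $\bar\beta_0\le1/c$, we have $r_t\to0$, and $\bar\rho_t$ decreases to a limit $\rho_\infty$ that is bounded away from zero.*

Write $\lambda_\infty=\lambda(\rho_\infty)$.

**Theorem 2.** *Assume (A) and $\gamma=O(1)$. There are statistics $(Z_n,Z_n')$, converging in law to $(Z,Z')$, with the following property. Let $H_n$ be (2) evaluated at $(Z_n,Z'_n)$. Fix $c>0$ and a sequence $T_n=o(n/(\gamma+\omega))$.*

*If $\eta\to0$, then with probability tending to one, the following hold simultaneously for all starts with $c\le|\rho_0|\le1-c$ and $\|\theta_0\|/\sigma_0^2\le1/c$.*

*(a) (Collapse) If $H_n(\lambda_\infty)\le-c(1+\tau)$, then EM collapses.*

*(b) (Recovery) If $H_n(\lambda_\infty)\ge c(1+\tau)$, then EM converges and does not collapse. Outside a Lebesgue-null set of starts, its limit satisfies $\mathrm{err}(\theta_\infty)\le(\log n)^C\eta^{-1}\sqrt{d/n}$ for a universal constant $C$.*

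*(c) (Plateau) In every case, $\|\theta_t\|=o(\eta)$ for all $\log^3n\le t\le T_n$.*

*In particular, if $\rho_0\ne0$ and $\|\theta_0\|/\sigma_0^2$ are fixed, then EM collapses with probability $p(\lambda_\infty)+o(1)$.*

*(d) (Arbitrary SNR) Drop the condition $\eta\to0$. Suppose $\sqrt{1+\eta^2}\,\|\theta_0\|/\sigma_0^2\to0$, and $0<|\rho_0|<1$ is fixed with $\limsup2\omega\lambda(\rho_0)<1$. Then (a) and (c) hold with $\lambda_\infty=\lambda(\rho_0)$.*

For example, take $n=d^2$, $\theta_0=0$ and initial weight $0.95$. By (d), EM collapses with probability bounded away from zero, however large the SNR.

### 2.3 Tightness of the results

**The worst-case error.** Let $\gamma\to0$ and $\omega=\gamma$, so that $\tau\to1$. By Theorem 2(a),
$$\mathrm{err}(\theta_\infty)=(1+o(1))\,(d^2/n)^{1/4}$$
with probability tending to $\mathbb P(Z+Z'^2<0)\approx0.28$. Conversely, $p(\lambda_\infty)\to0$ whenever $\eta\gg(d^2/n)^{1/4}$, and the error in (b) is $o((d^2/n)^{1/4})$. So throughout the regime of (a) and (b), the error from almost every start is $O_{\mathbb P}((d^2/n)^{1/4})$.

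**The loss is due to the algorithm.** Let $(\mu,v_1)$ be the top eigenpair of
$$W=S^{-1}\hat\Sigma^{-1/2}\mathbb E_n[Y^2XX^\top]\hat\Sigma^{-1/2}-I.$$
The estimator $\sqrt{S\max\{\mu,0\}/2}\;v_1$ uses neither the variance nor the weight. By Lemma 2(a) and eigenvector perturbation, its error for $\eta\le1$ is at most $\min\{\varepsilon/\eta,\sqrt\varepsilon\}$ up to logarithms. This is the minimax rate.

**Dependence on the sample size.** For $\eta\to0$ and a fixed start, the limiting probability of collapse is as follows.

| Sample size | Probability of collapse |
|---|---|
| $n=Kd^2$ | $\mathbb P(Z<-\lambda_\infty/\sqrt K)$, increasing in $K$ from $0$ to $1/2$ |
| $d^2\ll n\ll d^2/\eta^4$ | $1/2$ |
| $n=Kd^2/\eta^4$ | $\mathbb P(Z+\sqrt KZ'^2<0)$, decreasing in $K$ from $1/2$ to $0$ |

**Restarts and warm starts.** In the middle row, the outcome is asymptotically the sign of $Z_n$, which does not depend on the start. All starts allowed by Theorem 2 therefore fail together. They include $\theta_0=\theta^*$ and $\sigma_0=1$ with initial weight $0.51$.

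### 2.4 Towards known variance and balanced initialization

Knowing the variance removes the collapse, but a long plateau remains.

**Theorem 3.** *Assume (A), $\gamma=O(1)$ and $\eta\to0$. Run (1) with $\sigma$ held at $1$, and fix $c>0$. There is $c'>0$ such that, with probability tending to one, every start with $c\le|\rho_0|\le1-c$ and $\|\theta_0\|\le1/c$ satisfies*
$$\|\theta_t\|=o(\eta)\qquad\text{for all }\log^3n\le t\le c'n/(d\eta^2).$$
*From almost every such start, EM converges with the error bound of Theorem 2(b).*

These theorems exclude the initial weight $1/2$. That choice is slow when the true weight is different.

**Theorem 4.** *Assume (A), $\gamma=O(1)$ and $\eta\to0$, but let $\mathbb P(\xi=1)=3/4$. Run (1) from $\rho_0=0$ with $\|\theta_0\|/\sigma_0^2$ bounded. There is a universal $C$ such that, with probability tending to one, every block of $\lceil3\eta^{-2}\rceil$ consecutive iterations in $[\log n,\ \eta^{-4}(\log n)^{-C}]$ contains an iterate with $\mathrm{err}(\theta_t)\ge\eta/3$.*

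Near $\eta=(d/n)^{1/4}$, these bounds are $(n/d)^{3/2}$ and $n/d$ iterations, up to logarithms. With known weights, $(n/d)^{1/2}$ iterations suffice [10].

## 3 Overview of Techniques in Main Theorems

This section is informal.

### 3.1 Proof Sketch of Theorem 1

Let $b$ be the standardized least squares vector. It has squared length about $d/n$ and a nearly random direction. Up to a centering term, adding a small second component raises the likelihood when $b^\top Wb>0$.

With known variance, $W$ would be replaced by a matrix close to $\eta^2I+2\theta^*\theta^{*\top}$, which is positive in every direction. Fitting the variance removes the multiple of the identity. Only a rank-one signal remains, and a random direction sees a fraction $1/d$ of it. The signal $\omega/d$ competes with sampling noise of size $n^{-1/2}$, which gives the threshold $n\asymp d^2/\omega^2$.

### 3.2 Proof Sketch of Theorem 2

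An unbalanced weight contracts $\theta$ geometrically onto a curve on which $\rho\theta\approx\theta_{\rm LS}$. The motion along this curve is far smaller than the usual uniform deviation bounds. We measure it through
$$J=\tfrac12\log\frac{\sigma^2/S}{1-\rho^2},$$
in whose increment the leading sampling errors cancel. A fourth-order expansion gives
$$J^+-J\approx-\frac{2\gamma}{n\rho^2}H_n(\lambda(\rho)).$$
Since $H_n$ increases with $\lambda$, the initial direction of motion reinforces itself. If $|\rho|$ increases, EM collapses. If it decreases, every fixed point that EM can reach is either unstable or statistically optimal.

## 4 Conclusion

Estimating the variance and the weight together raises the sample size at which EM becomes reliable from $d/\eta^4$ to $d^2/\eta^4$, although the minimax rate is unchanged. Two cases remain open. We have not determined the limit of EM from an exactly balanced weight, for which we prove only an iteration bound. For $n\ll d^2$, we locate the spurious maximum but do not describe the global dynamics.

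## Appendix A: Additional Notations

We write $A\prec B$, or $A=O_\prec(B)$, if $\|A\|\le(\log n)^CB$ with probability tending to one, where $C$ is universal and independent of $C_0$. These bounds and all $o(\cdot)$ terms are uniform in the iterate, on one event of probability tending to one. Put
$$s=1-\rho^2,\qquad v=\theta^*/\eta,\qquad \delta=\max\{\sqrt{\varepsilon/\omega},\,d^{-1/2}\}.$$
Then $\sqrt\varepsilon\le\delta$, and $O_\prec(\delta)=o(1)$ when $C_0$ is large. We often use $\varepsilon^2/\sqrt n=\gamma/n$ and $\varepsilon^4=\gamma^2/n$.

**Standardization.** Let
$$y_i=Y_i/\sqrt S,\quad w_i=y_i\hat\Sigma^{-1/2}X_i,\quad m=\hat\Sigma^{1/2}\theta/\sqrt S,\quad \beta=\sqrt S\,\hat\Sigma^{1/2}\theta/\sigma^2.$$
Then $u=\beta^\top w$, and (1) becomes
$$\rho^+=\mathbb E_n\tanh(\nu+u),\qquad m^+=\mathbb E_n[w\tanh(\nu+u)],\qquad \beta^+=\frac{m^+}{1-\|m^+\|^2}. \tag{4}$$
The update depends only on $(\nu,\beta)$, so we redefine $m_0$ to make $\beta=m/(1-\|m\|^2)$ hold at time zero too. The update commutes with $(\rho,m)\mapsto(-\rho,-m)$.

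The population counterparts are $w^\circ=YX/\sqrt{1+\eta^2}$ and $m^*=\sqrt\omega\,v$. The vector $w^\circ$ is symmetric, its one-dimensional marginals have bounded moments of each order, and $\mathbb Ew^\circ w^{\circ\top}=I+2m^*m^{*\top}$.

Let $b=\mathbb E_nw$, $Q=\mathbb E_nww^\top=I+W$ and $\mathcal T=\mathbb E_nw^{\otimes3}$. Matrices and tensors carry the operator norm. The next two lemmas are proved in Appendix E.

**Lemma 2.** *Let $n\ge d(\log n)^{C_0}$. Let $\rho^*=\mathbb E\xi$, and suppose $\rho^*=0$ or $\eta\le1$.*

*(a) Each of $\hat\Sigma-I$, $\ S/(1+\eta^2)-1$, $\ b-\rho^*m^*$ and $W-2m^*m^{*\top}$ is $O_\prec(\varepsilon)$.*

*(b) Uniformly over bounded $(\nu,\beta)$, replacing $(\mathbb E_n,w)$ by $(\mathbb E,w^\circ)$ changes*
$$\mathbb E_n\tanh(\nu+u),\qquad \mathbb E_n[w\tanh(\nu+u)],\qquad \mathbb E_n[(v^\top w)^2\operatorname{sech}^2(\nu+u)]$$
*by $O_\prec(\varepsilon\|\beta\|+n^{-2})$, $\ O_\prec(\varepsilon|\nu|+\varepsilon\|\beta\|+n^{-2})$ and $O_\prec(\varepsilon)$, respectively.*

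*(c) Under (A) and $\gamma=O(1)$, we have $\max_i\|w_i\|\prec\sqrt d$, $\ \sup_{\|e\|=1}\mathbb E_n(e^\top w)^4\prec1$ and $\|\mathcal T\|\prec\sqrt\varepsilon+|\rho^*|\eta$.*

By (a) and (A), we can write $W=\mu v_1v_1^\top+W_\perp$ with $\mu=(2+o(1))\omega$, $W_\perp v_1=0$ and $\|W_\perp\|\prec\varepsilon$. Decompose $b=b_1v_1+b_\perp$ and $m=av_1+\phi$ orthogonally. The statistics in Theorem 2 are
$$Z_n=\frac{b^\top W_\perp b-2\varepsilon^4}{2\gamma/n},\qquad Z_n'=\frac{\sqrt n\,b_1}{\sqrt{1+\mu}}.$$

**Lemma 3.** *Assume (A), $\gamma=O(1)$ and $\rho^*=0$. Then $(Z_n,Z_n')$ converges in law to $(Z,Z')$, $\ \max_i|b^\top w_i|\prec\varepsilon$, and*
$$\|b\|^2=(1+o(1))\varepsilon^2,\qquad \|W_\perp b\|^2=(2+o(1))\varepsilon^4,$$
$$\mathbb E_n(b^\top w)^3=9\varepsilon^4+o(\gamma/n),\qquad \mathbb E_n(b^\top w)^4=(9+o(1))\varepsilon^4.$$

**Expansions.** With $T=\tanh u$,
$$\tanh(\nu+u)-\rho=\frac{sT}{1+\rho T}=\frac{sT}{1-\rho^2T^2}-\frac{\rho sT^2}{1-\rho^2T^2}. \tag{5}$$
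Also $\tanh(\nu+u)=\rho+su-\rho su^2+O(|u|^3)$, uniformly in $\nu$. With Lemma 2(c), this gives
$$\begin{aligned}m^+&=\rho b+sQ\beta+O_\prec\big(|\rho|\,\|\mathcal T\|\,\|\beta\|^2+\|\beta\|^3\big),\\ |\rho^+-\rho|&\le\min\{2\|\beta\|,\ |\beta^\top b|+\beta^\top Q\beta\}.\end{aligned} \tag{6}$$

The first-order increment of $J=\frac12\log\frac{1-\|m\|^2}{1-\rho^2}$ is
$$D=\rho(\rho^+-\rho)/s-\beta^\top(m^+-m).$$
By (5), $D=\beta^\top m+\mathbb E_n[(\rho-su)f(u)-\rho u]$, where
$$f(u)=\frac T{1+\rho T}=u-\rho u^2+(\rho^2-\tfrac13)u^3+(\tfrac23\rho-\rho^3)u^4+\cdots.$$
Multiplying out,
$$D=\beta^\top m-\beta^\top Q\beta+\tfrac23\rho\,\mathbb E_nu^3+\tfrac13(1-2\rho^2)\,\mathbb E_nu^4+\mathbb E_nR(u). \tag{7}$$
Here $R(u)=O(\min\{|u|^5,u^4\})$, provided that $|u|\le1$ or that $|\rho|$ is bounded away from $1$.

## Appendix B: Proof of Theorem 1

**A criterion.** Let $q=(1-\rho)/2$. The average log-likelihood equals that of a single regression plus $\mathbb E_n\log(1+q(e^{-2u}-1))$. The first term is uniquely maximized at least squares, where $m=b$. Set
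$$\Lambda=\mathbb E_n\exp\Big(-\frac{2b^\top w}{1-\|b\|^2}\Big)-1.$$
Fix the data and let the parameter approach the least squares fit. The second term is then $q(\Lambda+o(1))$, and the update satisfies $q^+=q(1+\Lambda+o(1))$ and $m^+=b+O(q)$. So the fit is an attracting strict local maximum if $\Lambda<0$. It is not a local maximum if $\Lambda>0$.

**The fitted values.** Let $P$ be the projection onto the column space of the design matrix. Let $g=(X_i^\top v)_i$, $z=Py$ and $\kappa=\|z\|^2/n=\|b\|^2$. Then $b^\top w_i=y_iz_i$.

Given $(y,g)$, the column space is the sum of $\mathbb Rg$ and a uniformly random $(d-1)$-dimensional subspace of $g^\perp$. Also, $\tilde Z'=y^\top g/\sqrt{n(1+2\omega)}$ is asymptotically standard normal. Hence $\kappa=(1+o(1))\varepsilon^2$.

Put $h=(z-\kappa y)/\sqrt{\kappa(1-\kappa)}$, so that $h\perp y$ and $\|h\|^2=n$. Let $\hat g$ be the unit vector along the part of $g$ orthogonal to $y$. By rotation invariance,
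$$h=\sqrt n\,\big(\sqrt{1-\alpha^2}\,e+\alpha\hat g\big),$$
where, given $(y,g,\kappa)$, the vector $e$ is uniform on the unit sphere of $\{y,g\}^\perp$. Since $z^\top g=y^\top g$, the number $\alpha$ is determined by $(y,g,\kappa)$, and
$$\alpha^2=(1+o(1))(1+2\omega)\tilde Z'^2/d.$$

Generate $e$ by projecting and normalizing an independent $G\sim\mathcal N(0,I_n)$. Then $h$ differs from $\tilde h=\sqrt{1-\alpha^2}\,G+\alpha g$ by a combination of $G,y,g$ with coefficients $O_{\mathbb P}(n^{-1/2})$.

**The law of $\Lambda$.** Let $k_i=2y_i\sqrt{\kappa/(1-\kappa)}\prec\varepsilon$, and
$$F(k,h)=e^{-kh-k^2/2}-1+kh-\tfrac12k^2(h^2-1).$$
We have $1+\Lambda=\mathbb E_ne^{-kh-k^2/2}$, $\ \mathbb E_nkh=0$ and $\mathbb E_nh^2=1$. Therefore
$$\Lambda=\frac{2\kappa}{1-\kappa}\,\mathbb E_n(y^2-1)(h^2-1)+\mathbb E_nF(k,h).$$

In the first average, replacing $h$ by $\tilde h$ costs $o_{\mathbb P}(n^{-1/2})$. Indeed, the averages of $(y^2-1)\tilde h$ against $G$, $y$ and $g$ are all $O_{\mathbb P}(|\alpha|+n^{-1/2})$. Expanding $\tilde h^2$ and using $\mathbb E_n(y^2-1)g^2=2\omega+O_{\mathbb P}(n^{-1/2})$ gives
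$$\mathbb E_n(y^2-1)(h^2-1)=\frac{2\tilde Z+o_{\mathbb P}(1)}{\sqrt n}+2\omega\alpha^2,\qquad \tilde Z=\frac{\sqrt n}2\,\mathbb E_n(y^2-1)(G^2-1).$$
Given $(y,g)$, the variable $\tilde Z$ is asymptotically standard normal by Lyapunov's theorem. It is thus asymptotically independent of $\tilde Z'$.

In the second average, $F$ and $\partial_hF$ are $O_\prec(\varepsilon^3)$ at all relevant points. So replacing $h$ by $\tilde h$ costs $O_\prec(\varepsilon^3/\sqrt n)$. By Chebyshev's inequality, then taking the expectation over $G$ costs the same. Gaussian integration gives
$$\mathbb E_GF(k_i,\tilde h_i)=F(\alpha k_i,g_i)\prec|\alpha|^3\varepsilon^3,$$
which is $o(\varepsilon^2\omega\alpha^2)$ by (A). Altogether,
$$\Lambda=\frac{4\varepsilon^2}{\sqrt n}\big(\tilde Z+\tau\tilde Z'^2+o_{\mathbb P}(1+\tau)\big).$$
No subsequential limit of $(Z+\tau Z'^2)/(1+\tau)$ has an atom at zero. The theorem follows. ∎

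## Appendix C: Proof of Theorem 2

By tightness, we may work on the event that $|Z_n|$ and $|Z_n'|$ are at most a large constant. By symmetry, take $\rho_0>0$. The main estimate is the following lemma, proved in Appendix D.

**Lemma 4 (Drift).** *Suppose that $\sqrt{\omega/2}\le\rho<1$ and, with $\lambda=\lambda(\rho)$,*
$$\|m\|\prec\varepsilon/\rho,\qquad \|\phi-(b_\perp+\lambda W_\perp b)/\rho\|\prec\delta\varepsilon^2/\rho^3. \tag{8}$$
*If $\rho>1/2$, suppose also that $|a|\prec n^{-1/2}$. Then*
$$D=-\mu a^2-\frac{2\gamma}{n\rho^2}(Z_n+\gamma\lambda)+o(\mathcal E),\qquad \mathcal E=\omega a^2+\frac{\varepsilon^4}{\rho^4}+\frac\gamma{n\rho^2}.$$

### C.1 The Initial Phase

Let $\eta\to0$. Each unit marginal of $w^\circ-NX$ is $O(\eta)$ in $L^2$. By Lemma 2(b), the map $(\nu,\beta)\mapsto(\rho^+,\|m^+\|)$ is therefore within $o(1)$ of the map (3) at $\bar\beta=\|\beta\|$, uniformly on bounded sets.

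Appendix D.1 shows that in (3), for every weight, $r^+\le\Psi(r)$, where $\Psi$ is continuous and increasing and $\Psi(r)<r$ on $(0,1)$. So each fixed ball $\{\|m\|\le r\}$ is invariant while $\nu$ remains bounded.

Apply Lemma 1, and let $t_0\le\log n$ tend to infinity slowly enough. Then $\rho_{t_0}=\rho_\infty+o(1)$. Moreover, $\|m_t\|=o(1)$ for all $t\ge t_0$, as long as $\nu_t$ remains bounded.

In part (d), simply take $t_0=0$ and $\rho_\infty=\rho_0$.

### C.2 The Plateau

Fix a small $c_1>0$, and let $\mathcal I=\{\rho\in[c_1,1):2\omega\lambda(\rho)\le1-c_1\}$.

**Lemma 5.** *Suppose that at some time $t_0$, $\|m_{t_0}\|=o(1)$ and $\rho_{t_0}$ is at distance at least $c_1$ from the complement of $\mathcal I$. Then $\rho_t=\rho_{t_0}+o(1)$ up to time $t_1=t_0+2\lceil\log^2n\rceil$. From $t_1$ on, as long as $\rho_t\in\mathcal I$, we have $\|m_t\|,\|m_{t+1}\|\prec\varepsilon$ and*
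$$J_{t+1}-J_t=-\frac{2\gamma}{n\rho_t^2}\big[H_n(\lambda(\rho_t))+o(1+\tau)\big]. \tag{9}$$

*Proof.* On $\mathcal I$, we have $s\|Q\|=1-\rho^2(1-\lambda\mu)\le1-c_1^3/2$. The population update is $s(I+2m^*m^{*\top})\beta+O(\|\beta\|^2)$. Hence Lemma 2(b) gives
$$\|m^+\|\le(1-c_1^3/4)\|m\|+O_\prec(\varepsilon)$$
while $\|m\|=o(1)$ and $\rho$ is near $\rho_{t_0}$. By (6) and induction, the total movement of $\rho$ up to $t_1$ is $O(\|m_{t_0}\|)+O_\prec(\varepsilon)=o(1)$. Halfway to $t_1$, we have $\|m\|\prec\varepsilon$.

From then on, (6) gives $m^+=\rho b+sQm+O_\prec(\varepsilon^{5/2})$ and $|\rho^+-\rho|\prec\varepsilon^2$. Define
$$\bar m(\rho)=\rho(I-sQ)^{-1}b=\rho^{-1}(I-\lambda W)^{-1}b.$$
Its norm and Lipschitz constant are $O(\varepsilon)$ on a neighborhood of $\mathcal I$. Thus
$$\|m^+-\bar m(\rho^+)\|\le(1-c_1^3/2)\|m-\bar m(\rho)\|+O_\prec(\varepsilon^{5/2}).$$
This preserves $\|m\|\prec\varepsilon$. From $t_1$ on, both $m-\bar m(\rho)$ and $m^+-m$ are $O_\prec(\varepsilon^{5/2})$.

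Consequently (8) holds. Since $\varepsilon^{5/2}=\gamma\sqrt{\varepsilon/n}$, we also have
$$a=\frac{b_1}{\rho(1-\lambda\mu)}+o(n^{-1/2}).$$
Lemma 4 now shows that $D$ equals the right side of (9).

Finally, let $x=(\rho^+-\rho)/s$. Then $\rho x=D+\beta^\top(m^+-m)\prec n^{-1}+\varepsilon^{7/2}$. Since $s^+/s=1-2\rho x-sx^2$,
$$J^+-J=D+O(x^2+\|m^+-m\|^2)=D+o(\gamma/n).\qquad∎$$

**Parts (a), (c) and (d).** Choose $c_1$ small enough that Lemma 5 applies at the time $t_0$ of C.1 and $3c_1\le\min\{\rho_\infty,1/2\}$. On the plateau, $J=-\frac12\log(1-\rho^2)+o(1)$.

The increment (9) is $O((\gamma+\omega)/n)$. So $\rho_t$ remains in $\mathcal I$ up to time $T_n$, and $\|\theta_t\|\prec\varepsilon\sqrt{1+\eta^2}\le\delta\eta$. This proves (c).

The function $H_n(\lambda(\rho))$ is decreasing in $\rho$ and $O(1+\tau)$-Lipschitz on $\mathcal I$. Under the hypothesis of (a), it is at most $-c(1+\tau)/2$ for all $\rho\ge\rho_\infty-c_2$, for some constant $c_2>0$. By induction, $J$ increases by at least $c\gamma/(2n)$ at every step after $t_1$, and $\rho_t\ge\rho_\infty-o(1)$. Hence $\rho_t\to1$. As $\beta_t$ is bounded, (4) gives $m_t\to b$. This proves (a).

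Neither argument used $\eta\to0$ after time $t_0$, so (d) follows too.

### C.3 Recovery

Assume the hypothesis of (b). Now $J$ decreases in the same way until $\rho_t<c_1$. By C.1 and (6), all steps of $\rho$ are $o(1)$. If $|\rho_t|$ later reaches $2c_1$, then Lemma 5 applies again, after a sign change if needed. It returns $|\rho_t|$ below $c_1$ without exceeding $2c_1+o(1)$. Thus, for all large $t$,
$$|\rho_t|\le3c_1,\qquad \|m_t\|=o(1). \tag{10}$$

**Convergence.** Put $x=(\nu,\beta)$ and
$$K(x)=\mathbb E_n\log\cosh(\nu+\beta^\top w),\qquad A(x)=\log\cosh\nu+\psi(\beta),$$
where $\psi$ is the convex conjugate of $-\frac12\log(1-\|m\|^2)$. Then (4) reads $\nabla A(x^+)=\nabla K(x)$. Both functions are real analytic, and $\nabla^2\psi\preceq I$. Both have positive definite Hessians, because the vectors $(1,w_i)$ span $\mathbb R^{d+1}$ almost surely.

Let $L=K-A$. Along a bounded trajectory, convexity gives constants $c',C'>0$ with
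$$L(x^+)-L(x)\ge c'\|x^+-x\|^2,\qquad \|\nabla L(x)\|\le C'\|x^+-x\|.$$
A bounded sequence satisfying these inequalities for a real analytic $L$ converges [1, Theorem 3.2]. Its limit is a fixed point satisfying (10).

Call a fixed point *unstable* if the Jacobian there has an eigenvalue of modulus above one. For a $C^1$ map with everywhere invertible Jacobian, the starts that converge to unstable fixed points form a null set [12, Theorem 2]. Our Jacobian is $\nabla^2A(x^+)^{-1}\nabla^2K(x)$, so this applies.

Testing the direction $(0,v)$ shows that a fixed point is unstable if the following quantity exceeds one:
$$\mathbb E_n[(v^\top w)^2\operatorname{sech}^2(\nu+u)]\ge(1+2\omega)(1-\nu^2)-\mathbb E[(v^\top w^\circ)^2(\beta^\top w^\circ)^2]-O_\prec(\varepsilon). \tag{11}$$
The inequality uses Lemma 2(b), $\operatorname{sech}^2z\ge1-z^2$ and the symmetry of $w^\circ$.

**Fixed points satisfying (10).** By (5) and symmetry, $|\mathbb E\tanh(\nu+\beta^\top w^\circ)-\rho|\gtrsim|\rho|\|\beta\|^2$. At a fixed point, Lemma 2(b) then gives $|\rho|\|\beta\|^2\prec\varepsilon\|\beta\|+n^{-2}$. Hence
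$$|\rho|\,\|m\|\prec\varepsilon. \tag{12}$$

*Case (i): $\|m\|^2\ge\delta\eta^2$.* Here $\varepsilon\le\delta\|m\|^2$, and $\rho^2\prec\delta\varepsilon$ by (12). By (5), setting $\nu=0$ changes the population update of $m$ by $O(\rho^2\|m\|)$. So Lemma 2(b) gives $\|\Phi(m)\|\prec\varepsilon\|m\|$, where
$$\Phi(m)=\mathbb E\Big[w^\circ\tanh\frac{m^\top w^\circ}{1-\|m\|^2}\Big]-m.$$
In particular, $\Phi(m)=o(\|m\|^3)$.

We have $\Phi(\pm m^*)=0$, because $\tanh(YX^\top\theta^*)=\mathbb E[\xi\mid X,Y]$. Taylor expansion, with $\mathbb E[w^\circ(\beta^\top w^\circ)^3]=9\|\beta\|^2\beta+o(\|\beta\|^3)$, gives
$$\begin{aligned}\Phi(m)&=2\omega vv^\top m-2\|m\|^2m+o(\|m\|^3),\\ \nabla\Phi(m)&=2\omega vv^\top-2\|m\|^2I-4mm^\top+o(\|m\|^2).\end{aligned}$$
Projecting the first line onto $v^\perp$ and then onto $v$ yields $m=\pm m^*+o(\eta)$. On the segment from $\pm m^*$ to $m$, we have $\nabla\Phi=-2\omega(I+vv^\top)+o(\omega)$. Therefore $\|m\mp m^*\|\prec\varepsilon/\eta$, and Lemma 2(a) gives $\mathrm{err}(\theta)\prec\varepsilon/\eta$.

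*Case (ii): $\|m\|^2<\delta\eta^2$ and $|\rho|\le1.1\eta$.* The right side of (11) is at least $1+(2-1.21-o(1))\eta^2$. The fixed point is unstable.

*Case (iii): $|\rho|>1.1\eta$.* Take $\rho>0$. By (6) and (12),
$$\rho^2(I-\lambda W)m=\rho b+O_\prec(\delta\varepsilon^2/\rho).$$
Since $\lambda\|W_\perp\|\prec\delta^2$, projection onto $v_1^\perp$ gives (8). Projection onto $v_1$ gives
$$\rho(1-\lambda\mu)a=b_1+O_\prec(\delta\varepsilon^2/\rho^2).$$
Here $\mu/\rho^2\le2$, so $|1-\lambda\mu|\le1$. Young's inequality then gives
$$\mu a^2\ge(1-\delta)\mu b_1^2/\rho^2-O_\prec(\delta\varepsilon^4/\rho^4).$$
Apply Lemma 4, noting that $\rho^{-2}\le\frac43\lambda$:
$$D\le-\frac{2\gamma}{n\rho^2}\big[Z_n+(1-o(1))(\tau Z_n'^2+\gamma\lambda)-o(1)\big].$$
Since $\lambda\ge\lambda_\infty$ and $\omega\to0$, the bracket is at least $H_n(\lambda_\infty)-o(1+\tau)>0$. But $D=0$ at a fixed point, so this case cannot occur.

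This proves (b). The probability of collapse follows from (a), (b) and Lemma 3 on letting $c\downarrow0$, because no subsequential limit of $H(\lambda_\infty)/(1+\tau)$ has an atom at zero. ∎

## Appendix D: Deferred Lemmas

### D.1 Proof of Lemma 1

We drop the bars. With $T=\tanh(\beta U)$, identity (5) gives
$$\rho^+=\rho\,\mathbb E\frac{1-T^2}{1-\rho^2T^2},\qquad r^+=\mathbb E\frac{sUT}{1-\rho^2T^2}\le\mathbb E[UT].$$
In particular, $0<\rho^+\le\rho$ and $\rho^+\ge\rho(1-\beta^2)$. Define $\Psi(r)=\mathbb E[UT]$ at $\beta=r/(1-r^2)$. This function is continuous and increasing.

For $y>0$ and a standard normal $G$, let $k=\mathbb E[G\tanh(\beta yG)]$. Stein's identity and Cauchy–Schwarz give
$$k=\beta y\,\big(1-\mathbb E\tanh^2(\beta yG)\big)\le\beta y(1-k^2).$$
Hence $yk\le(\sqrt{1+4\beta^2y^2}-1)/(2\beta)$. The right side is strictly concave in $y^2$ and equals $r$ at $y=1$. Jensen's inequality gives $\Psi(r)<r$, so $r_t\to0$ uniformly.

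For small $r$, we have $\Psi(r)=r-2r^3+O(r^5)$ and $\rho^+\ge\rho(1-r^2-O(r^4))$. So $r_t/\rho_t^{3/2}$ is eventually nonincreasing, which implies $r_t/\rho_t\to0$. Since $r^+=sr+O(r^3)$, eventually $r^+\le r(1-\rho^2/2)$. Then
$$\rho^2-(\rho^+)^2\le3\rho^2r^2\le6\big(r^2-(r^+)^2\big).$$
Summing gives $\rho_t^2-\rho_\infty^2\le6r_t^2\le\rho_t^2/2$ for large $t$. All of this is uniform, because at any fixed time $\rho_t$ is a positive continuous function on the compact set of starts. ∎

### D.2 Proof of Lemma 4

We evaluate the terms of (7). We repeatedly use
$$\varepsilon/\rho^2\le2\delta^2,\qquad \sqrt\omega\,|a|\,\varepsilon^2/\rho^2\le\mathcal E,\qquad \|m\|^2\prec\delta^4\omega.$$

**Quadratic terms.** By (8) and Lemma 3, $\|\phi\|^2=(1+o(1))\varepsilon^2/\rho^2$. Thus
$$\beta^\top m-\|\beta\|^2=-\|\beta\|^2\|m\|^2=-\varepsilon^4/\rho^4+o(\mathcal E).$$
Since $\|W_\perp\|\prec\varepsilon$,
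$$\phi^\top W_\perp\phi=\rho^{-2}\big(b^\top W_\perp b+2\lambda\|W_\perp b\|^2\big)+O_\prec(\delta\varepsilon^4/\rho^4).$$
Passing from $m$ to $\beta$ multiplies $m^\top Wm$ by $1+O_\prec(\varepsilon^2/\rho^2)$, which changes it by $o(\mathcal E)$. Hence
$$\beta^\top W\beta=\mu a^2+\rho^{-2}\big(2\gamma Z_n/n+2\varepsilon^4+4\lambda\varepsilon^4\big)+o(\mathcal E).$$

**Higher terms.** Let $e=\beta-b/\rho$. Then
$$\|e\|\prec|a|+n^{-1/2}/\rho+\varepsilon^2/\rho^3.$$
By Lemma 2(c), replacing $\beta$ by $b/\rho$ changes $\rho\,\mathbb E_nu^3$ by $O_\prec(\rho\sqrt\varepsilon\,(\varepsilon/\rho)^2\|e\|)$. By Hölder's inequality, it changes $\mathbb E_nu^4$ and $\mathbb E_n\min\{|u|^5,u^4\}$ by $O_\prec((\varepsilon/\rho)^3\|e\|)$. Both errors are $O_\prec(\delta\mathcal E)$.

Lemma 3, including $\max_i|b^\top w_i|/\rho=o(1)$, now gives
$$\rho\,\mathbb E_nu^3=\frac{9\varepsilon^4}{\rho^2}+o(\mathcal E),\qquad \mathbb E_nu^4=\frac{9\varepsilon^4}{\rho^4}+o(\mathcal E),\qquad \mathbb E_n\min\{|u|^5,u^4\}=o(\mathcal E).$$
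The remainder bound in (7) applies directly if $\rho\le1/2$. If $\rho>1/2$, it applies because $\max_i|u_i|\prec\varepsilon+\sqrt d\,\|e\|\prec\varepsilon$.

**The sum.** Since $\rho^{-2}=1+\lambda$, the coefficient of $\varepsilon^4/\rho^2$ in $D$ is
$$-\rho^{-2}-2-4\lambda+6+3(1-2\rho^2)\rho^{-2}=-2\lambda.$$
With $\varepsilon^4=\gamma^2/n$, this is the claim. ∎

## Appendix E: Concentration of Measures

We use the Bernstein, Hoeffding, Efron–Stein and Gaussian comparison inequalities in their standard forms [3].

### E.1 Proof of Lemma 2

**Parts (a) and (b).** The bounds on $\hat\Sigma$ and $S$ are standard Gaussian estimates. They imply $w_i=(I+\Delta)w_i^\circ$ with $\|\Delta\|\prec\varepsilon$.

Truncate $|Y|/\sqrt{1+\eta^2}$ and $|v^\top X|$ at $\log n$. With probability tending to one this changes no sample, and it changes the expectations below by $O(n^{-10})$. Fix $\nu$, $\beta$ and a unit vector $e$, and put $u^\circ=\beta^\top w^\circ$. After truncation, and up to powers of $\log n$:

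- $\tanh(\nu+u^\circ)-\rho$ has sub-exponential norm at most $\|\beta\|$;
- $(e^\top w^\circ)\tanh(\nu+u^\circ)$ has sub-exponential norm at most $|\nu|+\|\beta\|$;
- $e^\top w^\circ$, $(e^\top w^\circ)^2$ and $(v^\top w^\circ)^2\operatorname{sech}^2(\nu+u^\circ)$ have sub-exponential norm at most $1$.

Apply Bernstein's inequality and a union bound over an $n^{-10}$-net of $(\nu,\beta,e)$, which has $e^{O(d\log n)}$ points. With probability tending to one, all the averages are $n^2$-Lipschitz in these parameters. This proves the bounds for $w^\circ$. They transfer to $w$, because the population maps are Lipschitz in $\beta$ and the vector-valued map has norm $O(|\nu|+\|\beta\|)$.

**Part (c).** The bound on $\|w_i\|$ follows from Gaussian tails. Gaussian comparison gives
$$\mathbb E\sup_{\|e\|=1}\Big(\sum_i(X_i^\top e)^4\Big)^{1/4}\le\sqrt d+(3n)^{1/4}.$$
Together with $\max_i|y_i|\prec1$ and $d^2=O(n)$, this proves the fourth-moment bound.

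Condition on $\mathcal G=\sigma(X_i,|Y_i|:i\le n)$. The signs $\zeta_i$ of the $Y_i$ are independent, with means $\rho^*\tanh(|Y_i|X_i^\top\theta^*)\prec|\rho^*|\eta$. Fix a unit vector $e$, and split $\mathbb E_n(e^\top w)^3$ at $|e^\top w_i|=M$.

The large terms contribute $O_\prec(1/M)$. The small terms have conditional mean $O_\prec(|\rho^*|\eta)$. By Hoeffding's inequality and the fourth-moment bound, they deviate from this mean by $O_\prec(M\varepsilon)$, except with probability $e^{-Cd}$. Take $M=\varepsilon^{-1/2}$ and a union bound over a net of small constant radius. The bound on $\|\mathcal T\|$ follows, with conditional failure probability at most $e^{-d}$. ∎

### E.2 Proof of Lemma 3

**Traces.** We first show that
$$\operatorname{Tr}W_\perp=o(\gamma),\qquad \operatorname{Tr}W_\perp^2=(2+o(1))\gamma^2. \tag{13}$$
The matrix $W$ is the compression of $\mathcal D=\operatorname{diag}(y_i^2-1)$ to the column space of the design. Here $\operatorname{Tr}\mathcal D=0$ and $\operatorname{Tr}\mathcal D^2=(2+o(1))n$.

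Let $W'$ be the compression to the image of $v^\perp$ under the design matrix. This is a uniformly random $(d-1)$-dimensional subspace, independent of $\mathcal D$; call its projector $P'$. Lemma 2(a) gives $\|W'\|\prec\varepsilon$. By interlacing, the ordered eigenvalues of $W'$ and of $W_\perp$ on $v_1^\perp$ differ by $O_\prec(\varepsilon)$ in total. Since $\varepsilon=\gamma/\sqrt d$, it suffices to prove (13) for $W'$.

Given $\mathcal D$, exchangeability and the beta law of $P'_{11}$ give
$$\begin{aligned}\mathbb E(\operatorname{Tr}W')^2&=\operatorname{Tr}\mathcal D^2\cdot\mathbb E[P_{11}'^2-P'_{11}P'_{22}]=O(\varepsilon^2),\\ \mathbb E\operatorname{Tr}W'^2&=\operatorname{Tr}\mathcal D^2\cdot\mathbb E[P_{11}'^2-P_{12}'^2]=(2+o(1))\gamma^2.\end{aligned}$$
Also, $\|W'\|_F$ is a $2\|\mathcal D\|$-Lipschitz function of a Haar rotation. Its variance is $O_\prec(1/n)$ by the Poincaré inequality on $SO(n)$, and this is $o(\gamma^2)$. This proves (13).

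From now on, condition on $\mathcal G$. Write $w_i=\zeta_i\bar w_i$, where the $\zeta_i$ are independent uniform signs. The vectors $\bar w_i$ and the matrices $Q,W_\perp$ are then fixed.

**Quadratic forms.** For a fixed symmetric matrix $M$, the form $b^\top Mb$ has mean $\operatorname{Tr}(MQ)/n$ and variance $O(\|M\|_F^2/n^2)$. Taking $M=I$ and $M=W_\perp^2$ gives the estimates of $\|b\|^2$ and $\|W_\perp b\|^2$.

**The limit law.** We have
$$nb^\top W_\perp b=\sum_{i,j}B_{ij}\zeta_i\zeta_j,\qquad \sqrt n\,b_1=\sum_i\ell_i\zeta_i,$$
where $B_{ij}=\bar w_i^\top W_\perp\bar w_j/n$ and $\ell_i=v_1^\top\bar w_i/\sqrt n$. Lemma 2 gives
$$\max_i\sum_jB_{ij}^2/\gamma^2\prec1/n,\qquad \sum_iB_{ii}^2/\gamma^2\prec\varepsilon^2,\qquad \max_i\ell_i^2\prec\varepsilon^2.$$

We use the invariance principle [15, Theorem 2.1]. It says that a multilinear polynomial of bounded degree, unit variance and vanishing maximal influence has asymptotically the same law under uniform signs as under standard normals. The influence of a variable is the sum of the squared coefficients of the monomials containing it.

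Apply this to linear combinations of $Z_n$ and $Z'_n$, leaving out the diagonal of $B$. After the replacement by normals, the middle bound lets us restore the diagonal. So we may replace $\sqrt n\,b$ by $h\sim\mathcal N(0,Q)$.

As $Q$ commutes with $W$, the variable $v_1^\top h$ is independent of $h^\top W_\perp h$. The latter is a weighted sum of independent $\chi^2_1$ variables, with all weights $o(\gamma)$. By (13), its mean is $\operatorname{Tr}W_\perp+\operatorname{Tr}W_\perp^2=2\gamma^2+o(\gamma)$, and its variance is $(4+o(1))\gamma^2$. Lyapunov's theorem gives the stated limit.

**Third and fourth moments.** Let $\Gamma_{ij}=\bar w_i^\top\bar w_j/n=|y_iy_j|P_{ij}$, with $P$ as in Appendix B. Then
$$b^\top w_i=\Gamma_{ii}+\zeta_i\sum_{j\ne i}\Gamma_{ij}\zeta_j.$$
The beta law of $P_{ii}$ gives $\Gamma_{ii}=(1+o(1))y_i^2\varepsilon^2$ uniformly in $i$, so $|\Gamma_{ij}|\prec\varepsilon^2$.

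Next, $\sum_j\Gamma_{ij}^2=w_i^\top Qw_i/n$ and $|v^\top w_i|\prec|y_i|(1+\varepsilon\sqrt d)\prec|y_i|$. By Lemma 2(a), the symmetric sum in the display therefore has variance $(1+o(1))y_i^2\varepsilon^2$. Hoeffding's inequality gives $\max_i|b^\top w_i|\prec\varepsilon$, except with probability $n^{-20}$.

Let $F_k=\mathbb E_n(b^\top w)^k$. Expanding the third and fourth powers shows that both $F_3$ and $F_4$ have conditional mean
$$3\varepsilon^4\,\mathbb E_ny^4+o(\varepsilon^4)=(9+o(1))\varepsilon^4.$$

Flipping $\zeta_j$ replaces $b$ by $b-2w_j/n$ and $w_j$ by $-w_j$. By Taylor's formula, this changes $F_k$ by
$$-\tfrac{2k}n\,w_j^\top g_k+O_\prec(\varepsilon^k/n),\qquad g_k=\mathbb E_n[(b^\top w)^{k-1}w].$$
Lemma 2(c) gives $\|g_3\|\prec\varepsilon^{5/2}$ and $\|g_4\|\prec\varepsilon^3$. These bounds fail with conditional probability $O(n^{-20})$, and $|F_k|\le n^3$ for all signs. The Efron–Stein inequality yields
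$$\operatorname{Var}(F_3\mid\mathcal G)\prec\varepsilon^5/n=\varepsilon(\gamma/n)^2,\qquad \operatorname{Var}(F_4\mid\mathcal G)\prec\varepsilon^6/n=\varepsilon^8/d.$$
Since $\varepsilon^4=O(\gamma/n)$, both moment estimates follow. ∎

## Appendix F: Supplementary Results

### F.1 Proof of Theorem 3

With $\sigma=1$, the only change in (4) is that $\beta=Sm$, where $S=1+\eta^2+O_\prec(\varepsilon)$. Accordingly, take $\psi(\beta)=\|\beta\|^2/(2S)$ and $J=-\frac12\log(1-\rho^2)-S\|m\|^2/2$. The proof of Lemma 1 applies with $\beta=r$, which only decreases $\Psi$. Hence C.1 applies too.

Use (7), with $|\rho|$ bounded away from $1$ and $\|m\|^2\le\delta\eta^2$. The higher terms are $O_\prec(\sqrt\varepsilon\|\beta\|^3+\|\beta\|^4)$, so
$$D=-(1+o(1))\eta^2\|\beta\|^2-\mu(v_1^\top\beta)^2. \tag{14}$$

**The plateau.** Repeat the contraction argument of Lemma 5 with $SQ$ in place of $Q$. It gives $\beta=b/\rho+o(\varepsilon)$ and $\|m^+-m\|\prec\varepsilon^{5/2}$. Since $b_1=o(\varepsilon)$, equation (14) and the last step of that proof give
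$$J^+-J=-(1+o(1))\eta^2\varepsilon^2/\rho^2.$$
This proves the iteration bound. As in C.3, it also gives (10) and convergence to a fixed point, which is not unstable for almost every start.

**The fixed points.** Suppose $\|m\|^2<\delta\eta^2$. Then (14) forces $m=0$, so $\rho b=0$ and $\rho=0$. This point is unstable by (11).

Otherwise, the argument of Case (i) gives $\|\Phi(m)\|\prec\varepsilon\|m\|$, where now
$$\Phi(m)=\mathbb E\big[w^\circ\tanh((1+\eta^2)m^\top w^\circ)\big]-m=\eta^2(I+2vv^\top)m-3\|m\|^2m+o(\|m\|^3).$$
Projecting onto $v$ and $v^\perp$ leaves two possibilities.

- We have $v^\top m=o(\eta)$ and $\|m\|^2=(1+o(1))\eta^2/3$. The right side of (11) is $1+(1+o(1))\eta^2$, so the point is unstable.
- We have $m=\pm m^*+o(\eta)$. Here $\Phi(\pm m^*)=0$ and $\nabla\Phi=-2\eta^2(I+2vv^\top)+o(\eta^2)$, so $\mathrm{err}(\theta)\prec\varepsilon/\eta$. ∎

### F.2 Proof of Theorem 4

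The time interval is empty unless $\eta\le(\log n)^{-C/4}$, so we may assume $O_\prec(\eta)=o(1)$. Lemma 2 gives $b=m^*/2+O_\prec(\varepsilon)$, $\|W\|=O(\eta^2)$ and $\|\mathcal T\|\prec\eta$.

The comparison with (3) in C.1 holds for any true weight, and (3) preserves $\bar\rho=0$. So $\rho_{t_0}=o(1)$, and afterwards $\|m_t\|=o(1)$ while $|\rho_t|\le1/2$.

Suppose $|\rho_t|$ reaches $0.1$. Repeat the two contractions of Lemma 5, now with $\|b\|=O(\eta)$. Over $2\lceil\log^2n\rceil$ steps, $\rho$ moves by $o(1)$. After that, while $|\rho|\in[0.05,0.2]$, (6) gives
$$\|m\|=O(\eta),\qquad |\rho^+-\rho|=O(\eta^2),\qquad \|m-\bar m(\rho)\|+\|m^+-m\|\prec\eta^3.$$
By (7), $|D|\prec\eta^4$, and hence $|J^+-J|\prec\eta^4$. Thus $|\rho_t|\le0.2$ for all $t\le\eta^{-4}(\log n)^{-C}$.

Now suppose that $|\rho|\le0.2$ and $m=m^*+e$ with $\|e\|\le\|m^*\|/2$. Then
$$\tfrac12m^\top m^*-0.2\|m\|^2\ge0.25\,\omega+0.1\,e^\top m^*\ge0.2\,\omega.$$
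It follows that
$$\rho^+-\rho=s(\beta^\top b-\rho\beta^\top Q\beta)+O_\prec(\eta^3)\ge\eta^2/6.$$
So EM stays in this ball for fewer than $3\eta^{-2}$ consecutive steps. By symmetry, the same holds for the ball around $-m^*$.

EM cannot jump between the two balls, because inside them (6) gives $\|m^+-m\|\le(0.16+o(1))\eta$. Outside both balls, $\mathrm{err}(\theta)\ge\eta/3$ by Lemma 2(a). ∎
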